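# The Cost of Approximating the Knapsack Intersection Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level $t$ of the knapsack intersection hierarchy, denoted $P^t$, strengthens a packing program by all cuts that can be derived from $t$ of its rows. Jozefiak, Shepherd and Weninger showed that, for fixed $t$, it has polynomial-size approximate formulations, and they suggested using a structured subset of the cuts to reach larger $t$. We prove unconditional limits on such improvements for linear extended formulations. Let $N$ be the number of rows plus variables, and let $t$ be large and fixed as $N$ grows. After trivial preprocessing, the natural LP is within a factor $t+1$ of $P^t$. We show that for every $\delta>0$ there are packing programs on which a factor $c_\delta t$ already requires size $N^{t^{1-\delta}}$. For every factor between $2$ and $t/\log t$, the worst-case size is $N^{\Theta(t)}$. The difficulty comes from the fractional points of $P^t$: a relaxation that need only contain the integer hull fits inside $\alpha P^t$ with size $N^{O(1+t/\alpha)}$, for any $\alpha\ge4$. For all-or-nothing flow in trees, even such relaxations need size $N^{\Omega(t)}$ when $\alpha$ is a sufficiently small absolute constant greater than $1$.

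## 1 Introduction

This paper concerns the size of linear relaxations of packing integer programs. Such a program maximizes a nonnegative objective over the 0-1 points of $P=\{x\in[0,1]^n:Ax\le b\}$, where $A\in\mathbb Z_+^{m\times n}$ and $b\in\mathbb Z_+^m$. We call the variables *items*, write $P_I$ for the integer hull, and put $N=n+m$.

For $S\subseteq[m]$, let $K(S)$ be the set of points of $[0,1]^n$ satisfying the rows in $S$, and let $K_I(S)$ be its integer hull. A set of items is *$S$-feasible* if its indicator vector lies in $K(S)$. For $t\le m$, Jozefiak, Shepherd and Weninger [12] define level $t$ of the *knapsack intersection hierarchy* as
$$P^t=\bigcap_{|S|=t}K_I(S).$$

The *size* of a polyhedron $Q$ is the least number of inequalities in a linear extended formulation of it. We say that $Q$ is an *$\alpha$-approximation* of $P^t$ if
$$P^t\subseteq Q\subseteq\alpha P^t .$$
Theorem 1 of [12] gives a $(1+\epsilon)$-approximation of size $N^{O(t^3/\epsilon)}$ for $0<\epsilon\le 1$. At the other extreme, $P$ itself is a $(t+1)$-approximation once the items that do not fit on their own are fixed to zero.

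One would like a useful compromise between the two. The conclusion of [12] proposes keeping only a structured family of $t$-row cuts, in the hope of making larger $t$ tractable. Any such family defines a relaxation containing $P^t$. Our main result shows that, for general packing programs, no small relaxation of this kind improves on the factor $t+1$ by more than a constant factor.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following property. For every integer $t$ and every $\alpha$ with $1\le\alpha\le c_1t$, there are packing programs with $N$ arbitrarily large for which every $\alpha$-approximation of $P^t$ has size at least*
$$N^{\,c_1t^{\,1-c_2\alpha/t}}.$$

In these programs every item fits on its own. The coefficients are large, but their bit length is polynomial in $N$. Since $N$ grows with $t$ fixed, the bound also rules out size $f(t)N^{e}$ for any function $f$ and any smaller exponent $e$.

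We also lower the exponent in the upper bound, so that the two bounds meet.

**Theorem 2.** *For every packing program, every $t\le m$ and every $\epsilon>0$, there is a $(1+\epsilon)$-approximation of $P^t$ of size at most $N^{3t+2\lceil t/\epsilon\rceil}$.*

**Corollary 3.**

1. *For large $t$ and $2\le\alpha\le t/\log t$, the worst-case size of a smallest $\alpha$-approximation of $P^t$ is $N^{\Theta(t)}$.*
2. *For every $\delta>0$ there is $c_\delta>0$ such that, for all large $t$, a $c_\delta t$-approximation of $P^t$ needs size $N^{t^{1-\delta}}$ in the worst case.*

Logarithms are to base 2. Part 1 holds because $t^{-c_2\alpha/t}\ge2^{-c_2}$ in that range. For part 2, take $c_\delta=\min\{c_1,\delta/(2c_2)\}$. We have not optimized any constants.

### 1.1 All-or-Nothing Flow in Trees

The main application in [12] is ANF-Tree. Its items are requests, each with a demand and a path in a capacitated tree, and it has one row for each edge. The *no-bottleneck assumption* says that no demand exceeds any capacity.

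The programs of Theorem 1 are not tree instances. On trees we show that the exponent must still grow linearly in $t$, at an accuracy that does not depend on $t$.

**Theorem 4.** *There are absolute constants $\epsilon_0,c_3>0$ with the following property. For every sufficiently large $t$, there are ANF-Tree instances with $N$ arbitrarily large for which every polyhedron $Q$ with $P_I\subseteq Q\subseteq(1+\epsilon_0)P^t$ has size at least $N^{c_3t}$. The trees are stars, and the no-bottleneck assumption holds.*

By Theorem 2, this exponent has the right order.

### 1.2 Approximating a Level and Dominating It

Theorem 4 only requires $Q$ to contain $P_I$. Theorem 1 cannot be strengthened in this way.

**Theorem 5.** *For every packing program and every integer $q\ge1$, there is a polyhedron $Q_q$ of size at most $(2N)^q$ such that $P_I\subseteq Q_q\subseteq(3+2t/q)P^t$ for all $t\le m$.*

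For example, take $\alpha=c_\delta t$. Between $P_I$ and $\alpha P^t$ there is always a polyhedron whose size has exponent independent of $t$. Between $P^t$ and $\alpha P^t$, the exponent may have to be $t^{1-\delta}$.

This shapes the proof of Theorem 1. An argument that tests $Q$ only at integer points cannot give an exponent beyond $O(1+t/\alpha)$ for $\alpha\ge4$. We therefore need many fractional points, each of which survives every choice of $t$ rows. We obtain them by writing a secret-sharing scheme into the coefficients of $A$.

### 1.3 Related Work

Bienstock [3] gave polynomial-size $(1+\epsilon)$-approximate formulations for one knapsack row. Faenza and Sanità [8] showed that extra variables are necessary for this. Pritchard [16] treated $t$ rows. He states an exponent $O(t^2/\epsilon)$, which drops to $O(t/\epsilon)$ if the formulation may depend on the objective. The formulation in [12] intersects Pritchard's over all row sets. Theorem 2 uses the same filtering and disjunctive programming as [3,16], together with a counting argument that removes the dependence on the objective.

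Karlin, Mathieu and Nguyen [13] showed that the Lasserre hierarchy converges quickly for one row. Mastrolilli [15] and Eisenbrand, Fiorini, Rohwedder and Wei [7] approximate Chvátal–Gomory closures of packing polytopes. The relaxation in Theorem 5 is the classical one obtained from products of constraints [11], and our analysis separates large from small profits as in [13].

The closest lower bound we know follows from Sinha's work on the matching polytope [18]. For matching, $P^t$ is within a factor $1+O(1/t)$ of $P_I$, so his theorem gives size $N^{\Omega(t)}$ for $\alpha=1+1/t$. Theorem 1 extends this order of exponent to $\alpha=t/\log t$. Doron-Arad, Kulik and Manurangsi [6] prove running-time lower bounds for the $t$-row integer program under Gap-ETH.

Our lower bounds use several known tools:

- the link between formulations and nonnegative rank [19,4], and the lifting theorem of Kothari, Meka and Raghavendra [14];
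- the local solutions of expanding linear systems due to Grigoriev [10] and Schoenebeck [17];
- parity secret sharing [2], and randomly shifted truth tables from private computation [9];
- the use of two opposed knapsack rows to test equality, as in [6];
- the method of [12] for certifying membership in $P^t$ by colouring items.

Section 2 proves Theorem 5. Section 3 builds the constraint systems used in both lower bounds. Section 4 proves Theorems 4 and 1, and Section 5 proves Theorem 2.

## 2 Preliminary Proofs

We write $x(L)=\sum_{i\in L}x_i$. Fix a set $S$ of $t$ rows and a vector $w\ge0$, and let $\mathrm{OPT}=\max\{w^Tx:x\in K_I(S)\}$. The polytope $K_I(S)$ is down-closed. So a nonnegative point $x$ lies in $\alpha K_I(S)$ if and only if $w^Tx\le\alpha\,\mathrm{OPT}$ for every such $w$.

**Observation 6.** *A vertex of $K(S)$ has at most $t$ fractional coordinates, and its coordinates equal to $1$ form an $S$-feasible set. Hence, for an integer $k\ge1$ and $L=\{i:w_i>\mathrm{OPT}/k\}$, every $x\in K(S)$ satisfies*
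$$x(L)<k+t\qquad\text{and}\qquad\sum_{i\notin L}w_ix_i\le(1+t/k)\,\mathrm{OPT}.$$

The first inequality holds because an $S$-feasible subset of $L$ has fewer than $k$ elements. The description of the vertices also gives the factor $t+1$ mentioned in the introduction, since $w_i\le\mathrm{OPT}$ for every item that fits on its own.

*Proof (Theorem 5).* Call the $2n+m$ functions $x_i$, $1-x_i$ and $b_j-(Ax)_j$ *slacks*. Consider polynomials of degree at most $q$ as functions on $P\cap\{0,1\}^n$. Let $Q_q$ consist of the vectors $(\mathcal E x_i)_{i\in[n]}$, where $\mathcal E$ is a linear functional on these functions that has $\mathcal E1=1$ and is nonnegative on every product of at most $q$ slacks. This description has at most $(2n+m+1)^q\le(2N)^q$ inequalities, and $P_I\subseteq Q_q\subseteq P$.

Fix $S$ and $w$, and apply Observation 6 with $k=t$. The items outside $L$ contribute at most $2\,\mathrm{OPT}$ at any point of $Q_q$. The function $g=1-x(L)/(2t)$ is nonnegative on $P$, so by Farkas' lemma it is a nonnegative combination of $1$ and the slacks. Expand
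$$1=\Big(g+\sum_{i\in L}\frac{x_i}{2t}\Big)^q,$$
treating $g$ as a single symbol. For $J\subseteq L$, let $\phi_J$ be the sum of the terms whose symbols other than $g$ are exactly the $x_i$ with $i\in J$.

The numbers $\mathcal E\phi_J$ are nonnegative and sum to $1$. Moreover, $\phi_J$ is the zero function unless $J$ is feasible. The terms not involving the symbol $x_i$ sum to
$$\Big(1-\frac{x_i}{2t}\Big)^q=1-\theta x_i,\qquad\text{where }\theta=1-\Big(1-\frac1{2t}\Big)^q.$$
Thus $\sum_{J\ni i}\phi_J=\theta x_i$, and
$$\theta\sum_{i\in L}w_i\,\mathcal Ex_i=\sum_Jw(J)\,\mathcal E\phi_J\le\mathrm{OPT}.$$
The inequality $(1-p)^q\le1/(1+pq)$ gives $1/\theta\le1+2t/q$. The total profit is therefore at most $(3+2t/q)\,\mathrm{OPT}$. ∎

## 3 Constraint System Preliminaries

### 3.1 Random Instances

Fix integers $\beta\ge80$, $r\ge2$ and $\tau\ge2\beta r$, with $\beta$ even. Put
$$d=8+\Big\lceil\frac{16\log r}{\beta}\Big\rceil,\qquad R=32\tau r,\qquad k_0=2^{-242}\,\tau\,r^{-160/\beta}.$$
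Let $F$ be the field with $2^d$ elements. Then $|F|^{1/4}\ge3$ and $|F|^{\beta/8}\ge er^2$.

There is a binary $(\beta/2)\times\beta$ matrix in which every set of at most $\beta/10$ columns is linearly independent. Indeed, a random matrix fails with probability at most $2^{0.47\beta}2^{-\beta/2}<1$. Let $\mathcal C\subseteq F^\beta$ be its row space over $F$. Linear independence is preserved under field extension, so every nonzero vector of $\mathcal C^\perp$ has more than $\beta/10$ nonzero entries. Also $|\mathcal C|\le|F|^{\beta/2}$.

Let $V$ be a set of $\beta\tau$ variables with values in $F$, divided into *groups* $V_1,\dots,V_\tau$ of size $\beta$. A *constraint* $C$ has a scope $(v_1,\dots,v_\beta)$ and a shift $\zeta_C\in F^\beta$. It requires the values on its scope to lie in $\mathrm{Sat}(C)=\zeta_C+\mathcal C$.

A *literal* is a pair in $V\times F$. A set $\Lambda$ of literals *covers* $C$ if some $a\in\mathrm{Sat}(C)$ has $(v_i,a_i)\in\Lambda$ for all $i$.

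**Lemma 7.** *There is a system of constraints $C_{\rho p}$, with $\rho\in[R]$ and $p\in[r]$, that has the following properties. We call $C_{\rho1},\dots,C_{\rho r}$ round $\rho$.*

*(a) The $\beta r$ scope entries of each round lie in distinct groups.*

*(b) For every set $\Lambda$ of at most $3\beta\tau$ literals, at most $R/r$ rounds contain a constraint covered by $\Lambda$.*

*(c) Any $k\le2k_0$ constraints together involve at least $\frac{39}{40}\beta k$ variables.*

*Proof.* For each round independently, choose a uniformly random sequence of $\beta r$ distinct groups and a uniform variable from each. Cut this sequence into $r$ scopes. Choose all shifts uniformly and independently. Then (a) holds.

For (b), it suffices to consider $|\Lambda|=3\beta\tau$. There are at most $(e|F|/3)^{3\beta\tau}\le|F|^{3\beta\tau}$ such sets. Fix one, and let $p_j$ be the fraction of the literals of group $j$ that it contains. The mean of the $p_j$ is $3/|F|$.

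For a fixed codeword $a$, the probability that all literals of $\zeta_C+a$ lie in $\Lambda$ is the average of $\prod_{j\in J}p_j$ over the $\beta$-subsets $J$ of $[\tau]$. By Maclaurin's inequality this is at most $(3/|F|)^\beta$. Summing over codewords, a given constraint is covered with probability at most $|F|^{-\beta/4}$. So the probability that $R/r=32\tau$ rounds each contain a covered constraint is at most
$$\binom R{32\tau}\big(r|F|^{-\beta/4}\big)^{32\tau}\le\big(er^2|F|^{-\beta/4}\big)^{32\tau}\le|F|^{-4\beta\tau}.$$
Hence (b) fails with probability at most $|F|^{-\beta\tau}<1/2$.

For (c), fix $k\le 2k_0$ constraints and expose their scope entries one at a time. Each entry is conditionally uniform on at least $\beta\tau/2$ variables, so it repeats an earlier entry with probability at most $2k/\tau$. The probability that some $k$ constraints have more than $\beta k/40$ repeats is therefore at most
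$$\binom{Rr}{k}2^{\beta k}\Big(\frac{2k}\tau\Big)^{\beta k/40}\le\Big(64er^22^\beta\Big(\frac{2k}{\tau}\Big)^{\beta/40-1}\Big)^k\le\Big(r^24^\beta\Big(\frac{2k}\tau\Big)^{\beta/80}\Big)^k\le2^{-\beta k}.$$
The last step uses $2k/\tau\le2^{-240}r^{-160/\beta}$. The sum over $k\ge1$ is less than $1/2$. ∎

Fix such a system. For $z\in F^V$, let $\mathrm{val}(z)$ be the fraction of constraints that $z$ satisfies. Applying (b) to the literals of $z$ gives
$$\mathrm{val}(z)\le1/r.\tag{1}$$
Nevertheless, the system looks satisfiable on small sets of variables. Put $D=\beta k_0/20$, and call a function on $F^V$ *local* if it depends on at most $D$ variables.

**Lemma 8.** *If $k_0\ge20$, there is a linear functional $\tilde E$ on the span of the local functions such that $\tilde E1=\tilde E\,\mathrm{val}=1$ and $\tilde Ef\ge0$ for every nonnegative local $f$.*

*Proof.* A *combination* is a family $g=(g_C)_C$ with each $g_C\in\mathcal C^\perp$. Let $|g|$ be its number of nonzero members. Its *equation* is
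$$\sum_C\langle g_C,z_C\rangle=\sum_C\langle g_C,\zeta_C\rangle,$$
where $z_C$ is the restriction of $z$ to the scope of $C$.

Suppose $|g|=k\le2k_0$. By (c), at most $\beta k/20$ scope entries of these $k$ constraints hold a variable that occurs more than once among them. The vectors $g_C$ have at least $\beta k/10$ nonzero entries in total. So the equation has at least $\beta k/20$ nonzero coefficients.

For $U\subseteq V$ with $|U|\le D$, let $\mathcal G_U$ be the set of combinations with $|g|\le k_0$ whose equation involves only $U$. This is a linear space. Indeed, a sum $g$ of two members has $|g|\le2k_0$, so $\beta|g|/20\le|U|$ and thus $|g|\le k_0$. Only the zero member has zero left-hand side. Hence the equations of $\mathcal G_U$ define a nonempty affine space $Z_U\subseteq F^U$, and they are exactly the affine equations valid on it.

For $U'\subseteq U$, those equations that involve only $U'$ are the equations of $\mathcal G_{U'}$. So $Z_U$ projects onto $Z_{U'}$, and the uniform distributions on these spaces have consistent marginals. Let $\tilde E$ of a function of $z_U$ be its mean over $Z_U$. Expanding in additive characters shows that this extends to a well-defined linear functional.

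Finally, if $U$ is the scope of $C$, then $|U|=\beta\le D$ and $Z_U\subseteq\mathrm{Sat}(C)$. Therefore $\tilde E\,\mathrm{val}=1$. ∎

### 3.2 Lifted Instances

For $f:\{-1,1\}^\nu\to\mathbb R_{\ge0}$, let $\deg_+f$ be the least positive integer $k$ such that $f$ is a sum of nonnegative functions of at most $k$ coordinates each. Let $\deg f$ be its degree as a multilinear polynomial. For $u,y\in\{0,1\}^s$, put $g_s(u,y)=(-1)^{u_1+y_1+\sum_iu_iy_i}$.

**Theorem 9** (Kothari, Meka and Raghavendra [14, Theorem 1.7])**.** *There are constants $c_0,C_0>0$ such that the following holds. If $f:\{-1,1\}^\nu\to\mathbb R_{\ge0}$ has mean $1$ and $s\ge C_0\log\nu$, then the matrix with entries $f\big(g_s(u^1,y^1),\dots,g_s(u^\nu,y^\nu)\big)$, indexed by $u,y\in(\{0,1\}^s)^\nu$, has nonnegative rank at least*
$$2^{\,c_0s\,(\deg_+(f+1/\nu)-8\deg f)}.$$

Identify $F$ with $\{-1,1\}^d$ by any bijection, and put $\Sigma=(\{0,1\}^s)^d$. Applying $g_s$ in each of the $d$ coordinates gives a map $G:\Sigma\times\Sigma\to F$. We apply $G$ to tuples entry by entry, so $G(u,y)\in F^V$ for $u,y\in\Sigma^V$.

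**Lemma 10.** *Suppose that $k_0\ge320d$ and $s$ is sufficiently large. Let $Q$ be a polyhedron. Suppose there are points $x^y\in Q$ and affine functions $\psi_u$, for $u,y\in\Sigma^V$, such that*
$$\psi_u(x^y)=\mathrm{val}(G(u,y))\qquad\text{and}\qquad\psi_u\le1-\tfrac1{2\beta}\ \text{ on }Q.$$
*If $N\le2^{4s\beta d}$, then $Q$ has size at least $N^{c_0k_0/(200d)}$.*

*Proof.* Regard $f=1-\frac1{2\beta}-\mathrm{val}$ as a function of $\nu=\beta\tau d$ bits. By (1), $f$ is positive, and its mean $\mu$ is at most $1$. Also $\deg f\le\beta d\le D/16$. Lemma 8 gives
$$\tilde E(f+\mu/\nu)\le-\tfrac1{2\beta}+\tfrac1\nu<0.$$
A function of at most $D$ bits is local, so $\deg_+(f/\mu+1/\nu)>D$. By Theorem 9, the matrix $f(G(u,y))$ has nonnegative rank at least $2^{c_0sD/2}=2^{c_0s\beta k_0/40}$.

This matrix records the slacks of valid inequalities for $Q$ at points of $Q$. By Farkas' lemma, each such slack is a nonnegative combination of $1$ and the slacks of an extended formulation, with coefficients depending only on $u$. So the nonnegative rank exceeds the size of $Q$ by at most one [19,4]. For large $s$, the size is therefore at least $2^{c_0s\beta k_0/50}\ge N^{c_0k_0/(200d)}$. ∎

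## 4 Formulation Size Lower Bound

Both proofs apply Lemma 10, with $u$ selecting at most $t$ rows. On stars the points $x^y$ are integral. In the general case they must be fractional.

### 4.1 Star Instances

*Proof (Theorem 4).* Take $\beta=80$ and $r=4$, so that $F$ has constant size and there are $M=512\tau$ constraints. We choose $\tau$ below. A request between two leaves of a star is specified by the two edges it uses.

A *selector* with option set $O$ consists of:

- a *hub* edge of capacity $(|O|-1)W$;
- for each option, a *port* edge of capacity $W$;
- for each option, a request of demand $W$, called a *blocker*, that uses the hub and that port.

For each variable $v$ and each $u\in\Sigma$, create a selector $(v,u)$ with option set $F$. For each constraint $C$ with scope $(v_1,\dots,v_\beta)$ and each $u\in\Sigma^\beta$, create a selector $(C,u)$ with option set $F^\beta$. For every $a\in\mathrm{Sat}(C)$ and $i\in[\beta]$, add a request of demand $1$, called a *link*, that uses port $a$ of $(C,u)$ and port $a_i$ of $(v_i,u_i)$.

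Let $W$ be the number of links. The no-bottleneck assumption holds, and $2^s\le N\le2^{4s\beta d}$ for large $s$.

Given $y\in\Sigma^V$, leave unblocked the port $G(u,y_v)$ of each selector $(v,u)$ and the port $G(u,y_C)$ of each selector $(C,u)$. Route all other blockers, and all links whose two ports are unblocked. This is a feasible solution $x^y\in P_I$.

Given $u\in\Sigma^V$, consider the $\beta\tau+M$ selectors $(v,u_v)$ and $(C,u_C)$. They have $O(\tau)$ edges, so we can choose $\tau=\Theta(t)$ to make this number at most $t$. Let $E_u$ be the set of links between these selectors. For each such selector $\sigma$, let $n_\sigma$ be the number of links of $E_u$ at its ports, and put
$$\delta_\sigma(x)=|O_\sigma|-1-x(\text{blockers of }\sigma).$$
We claim that $P^t$ satisfies
$$x(E_u)-\sum_\sigma n_\sigma\delta_\sigma(x)\le\big(\beta-\tfrac34\big)M.\tag{2}$$

It suffices to check a 0-1 point that respects the capacities of these selectors. Each $\delta_\sigma$ is then a nonnegative integer, so the sum in (2) cancels all routed links at selectors with $\delta_\sigma\ge1$. Every other selector has exactly one unblocked port. Extend the unblocked options of those variable selectors to an assignment $z$. Each constraint contributes at most $\beta$ of the remaining links, and contributes $\beta$ only if $z$ satisfies it. Now (2) follows from (1).

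Moving constants to the right turns (2) into $w^Tx\le w_0$ with $w_0=O(M)$. So for a small absolute constant $\epsilon_0$, the left side of (2) is at most $(\beta-\frac12)M$ on $(1+\epsilon_0)P^t$. Let $\psi_u$ be that left side divided by $\beta M$.

At $x^y$, every $\delta_\sigma$ vanishes. A constraint contributes $\beta$ links if $G(u,y)$ satisfies it, and none otherwise. Thus $\psi_u(x^y)=\mathrm{val}(G(u,y))$. Since $k_0/d=\Omega(t)$, Lemma 10 completes the proof. ∎

### 4.2 General Instances

We deduce Theorem 1 from the following proposition and then prove the proposition.

**Proposition 11.** *Let $\tau=\lfloor t/2\rfloor$, and let $\beta$ and $r$ satisfy the conditions of Section 3.1. For every sufficiently large $s$, there is a packing program with $2^s\le N\le2^{4s\beta d}$, together with item sets $I_u$ and points $x^y$ for $u,y\in\Sigma^V$, such that:*

1. *$x(I_u)\le1$ is valid for $P^t$;*
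2. *$x^y\in P^t$;*
3. *$x^y(I_u)=\frac r3\,\mathrm{val}(G(u,y))$.*

*Proof (Theorem 1).* Put $\tau=\lfloor t/2\rfloor$, $r=\lceil6\alpha\rceil$ and $\beta=2\lfloor\tau/(4r)\rfloor$. Then $2\beta r\le\tau$. If $c_1$ is small, we also have $r\le t$ and $\beta\ge t/(84\alpha)\ge80$. Since $d\le9+16(\log r)/\beta\le16r^{2/\beta}$,
$$\frac{k_0}d\ge2^{-246}\,\tau\,r^{-162/\beta}\ge2^{-248}\,t^{\,1-c_2\alpha/t},\qquad\text{where }c_2=162\cdot84.$$
For small $c_1$ the exponent $1-c_2\alpha/t$ is at least $1/2$. As $t\ge1/c_1$, we then have $k_0\ge320d$.

Let $Q$ be an $\alpha$-approximation of $P^t$ for the program of Proposition 11. It contains every $x^y$. The function $\psi_u(x)=\frac3r\,x(I_u)$ is at most $3\alpha/r\le\frac12$ on $Q$. Lemma 10 gives the stated bound, provided $c_1\le 2^{-248}c_0/200$. ∎

The idea of the construction is as follows. Each item belongs to one constraint, and it carries a secret-shared table for every constraint of its round. For its own constraint it shares the truth table. For the others it shares the zero table. Pairs of rows compare one share across items. If the chosen rows reveal all shares of a satisfying entry, the item conflicts with every other item. If they do not, the revealed shares are indistinguishable from shares of zero, and the items of the round can be packed $r$ at a time.

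**Tests.** A *test* is a pair $T=(j,u)$ with $j\in[\tau]$ and $u\in\Sigma^{V_j}$. There are $\tau2^{s\beta d}$ tests. Put $H=t^3$. Let $\mathcal H$ be a universal family of maps from tests to $[H]$, meaning that two distinct tests collide under at most a $1/H$ fraction of the maps. We may take $|\mathcal H|\le4(\tau2^{s\beta d})^2$ [5]. Hashing keeps the size of the tables below independent of $s$.

**States.** A *pointer* is an element of $[H]\times F$, and a *cell* is a $\beta$-tuple of pointers. A *state* is a pair $(\kappa,\xi)$. Here $\kappa:[H]\to F$ is a function, and $\xi$ assigns a vector $\xi(\gamma)\in\{0,1\}^\beta$ to each cell $\gamma$. Under $\kappa$, the cell $((\eta_i,\omega_i))_{i\in[\beta]}$ *decodes* to $(\omega_i-\kappa(\eta_i))_{i\in[\beta]}\in F^\beta$.

- A state is *passive* if every $\xi(\gamma)$ has even parity.
- A state is *active for $C$* if $\xi(\gamma)$ has odd parity exactly when $\gamma$ decodes to an element of $\mathrm{Sat}(C)$.

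The number of passive states equals the number of active states for any $C$. Call this number $Z$. It does not depend on $s$.

The *$i$-th view* of $\xi$ at a pointer $\pi$ consists of $\pi$ together with the bits $\xi(\gamma)_i$, indexed by the cells $\gamma$ with $\gamma_i=\pi$.

**Items.** There is one item for each choice of:

- a *tag* $(\rho,h)\in[R]\times\mathcal H$;
- an index $p\in[r]$;
- a value $y_v\in\Sigma$ for each $v$ in the scope of $C_{\rho p}$;
- states $(\kappa_q,\xi_q)$ for $q\in[r]$, where state $p$ is active for $C_{\rho p}$ and the others are passive.

**Labels.** Each item has a *label* at each test $T=(j,u)$. If round $\rho$ uses no variable of $V_j$, the label is just the tag. Otherwise, by Lemma 7(a), there is a unique pair $(q,i)$ such that the $i$-th variable $v$ of $C_{\rho q}$ lies in $V_j$. The label is then the tag together with the $i$-th view of $\xi_q$ at the pointer
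$$\pi=\begin{cases}\big(h(T),\ \kappa_q(h(T))+G(u_v,y_v)\big)&\text{if }q=p,\\[2pt] \big(h(T),\ \kappa_q(h(T))\big)&\text{if }q\ne p.\end{cases}$$
In the case $q=p$ we call the item *large* at $T$.

**Rows.** Number the possible labels $1,\dots,\ell$, and put $W=2r^{\ell+1}$. Each test has two rows, both with right-hand side $W$. In the first, an item with label $\lambda$ has coefficient $W-(r-1)r^\lambda$ if it is large at the test, and $r^\lambda$ otherwise. The second row is defined in the same way, with $\ell+1-\lambda$ in place of $\lambda$.

For fixed $t$, there are $O(2^{3s\beta d})$ items and $2\tau2^{s\beta d}$ rows. So $2^s\le N\le2^{4s\beta d}$ for large $s$. The coefficients have $O(N)$ bits.

**Lemma 12.** *Fix a test.*

*(a) Two distinct items together violate one of its rows if both are large, or if one is large and their labels differ.*

*(b) A set of at most $r$ items with a common label, at most one of them large, satisfies both rows. In particular, every item fits on its own.*

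*Proof.* A large item has coefficient greater than $W/2$, so two large items conflict. Suppose a large item has label $\lambda$, and an item that is not large has label $\lambda'>\lambda$. Their load on the first row is at least $W-(r-1)r^\lambda+r^{\lambda+1}>W$. The second row handles $\lambda'<\lambda$.

In (b), let $\lambda$ be the common label. The load on the first row is at most $W-(r-1)r^\lambda+(r-1)r^\lambda=W$ if some item is large, and at most $r^{\ell+1}$ otherwise. The second row is symmetric. ∎

For $u\in\Sigma^V$, let $I_u$ be the set of items for which the values $G(u_v,y_v)$ on the scope of $C_{\rho p}$ satisfy $C_{\rho p}$.

**Lemma 13.** *The inequality $x(I_u)\le1$ is valid for $P^t$.*

*Proof.* Let $S$ consist of the $2\tau\le t$ rows of the tests $(j,u|_{V_j})$, $j\in[\tau]$. Suppose that two distinct items $e,e'\in I_u$ form an $S$-feasible set. Let $C_{\rho p}$ be the constraint of $e$.

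The item $e$ is large at $\beta$ of these tests, one for each position of the scope. By Lemma 12(a), at each of them $e'$ is not large and has the same label as $e$. So $e'$ has the same tag and a different index. Its $p$-th state $(\kappa',\xi')$ is therefore passive.

Let $(\kappa,\xi)$ be the $p$-th state of $e$, and let $\gamma$ be the cell formed by the pointers of $e$ at these $\beta$ tests. Under $\kappa$, the cell $\gamma$ decodes to the values $G(u_v,y_v)$. These satisfy $C_{\rho p}$, so $\xi(\gamma)$ has odd parity. Equality of the labels gives $\xi(\gamma)_i=\xi'(\gamma)_i$ for every $i$. This contradicts the even parity of $\xi'(\gamma)$. ∎

For $y\in\Sigma^V$, let $X_y$ be the set of items whose values $y_v$ agree with $y$. Put $\chi=R|\mathcal H|Z^r$. Each tag has $rZ^r$ items in $X_y$, so $|X_y|=r\chi$.

**Lemma 14.** *For every set $S$ of $t$ rows, $X_y$ can be partitioned into at most $3\chi$ sets that are $S$-feasible.*

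*Proof.* Let $\mathcal T$ be the set of tests that have a row in $S$, and put
$$\Lambda=\{(v,G(u_v,y_v)):(j,u)\in\mathcal T,\ v\in V_j\}.$$
Then $|\Lambda|\le t\beta\le3\beta\tau$.

Call a tag $(\rho,h)$ *good* if $\Lambda$ covers no constraint of round $\rho$ and $h$ is injective on $\mathcal T$. By Lemma 7(b) and universality, the fraction of tags that are not good is at most $1/r+t^2/H\le2/r$. These tags account for at most $2\chi$ items of $X_y$. Put each of those items in a class of its own.

Now fix a good tag $(\rho,h)$ and an index $p$. Let $C=C_{\rho p}$ have scope $(v_1,\dots,v_\beta)$. We construct a bijection $\Phi_p$ from passive states to active states for $C$ that preserves the views seen by $\mathcal T$.

Define $\Delta:[H]\to F$ by setting $\Delta(h(T))=G(u_{v_i},y_{v_i})$ whenever $T=(j,u)\in\mathcal T$ and $v_i\in V_j$, and setting $\Delta=0$ elsewhere. This is well defined because $h$ is injective on $\mathcal T$.

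Given a passive state $(\kappa,\xi)$, put $\kappa'=\kappa-\Delta$. For each cell $\gamma$ that decodes under $\kappa'$ to some $a\in\mathrm{Sat}(C)$, take the least $i$ with $(v_i,a_i)\notin\Lambda$ and flip bit $i$ of $\xi(\gamma)$. Such an $i$ exists because $\Lambda$ does not cover $C$. Call the result $\xi'$.

The state $\Phi_p(\kappa,\xi)=(\kappa',\xi')$ is active for $C$. The flipped positions depend only on $\kappa'$, so $\Phi_p$ is a bijection.

Consider $T=(j,u)\in\mathcal T$ with $v_i\in V_j$. The pointer used with the active state is
$$\pi=\big(h(T),\,\kappa'(h(T))+G(u_{v_i},y_{v_i})\big)=\big(h(T),\,\kappa(h(T))\big),$$
which is also the pointer used with the passive state. Any cell $\gamma$ with $\gamma_i=\pi$ decodes under $\kappa'$ to a vector $a$ with $a_i=G(u_{v_i},y_{v_i})$. Then $(v_i,a_i)\in\Lambda$, so bit $i$ of $\xi(\gamma)$ was not flipped. Thus $\xi$ and $\xi'$ have the same $i$-th view at $\pi$.

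For each $r$-tuple of passive states, form a class of $r$ items of $X_y$ with tag $(\rho,h)$. Its $p$-th item has index $p$, and its states are obtained from the tuple by applying $\Phi_p$ to the $p$-th entry. Since each $\Phi_p$ is a bijection, these $Z^r$ classes partition the items of $X_y$ with this tag.

At every test in $\mathcal T$, the items of a class have a common label, as just shown. At most one of them is large, by Lemma 7(a). So the class is $S$-feasible by Lemma 12(b). The good tags contribute at most $\chi$ classes, for a total of at most $3\chi$. ∎

*Proof (Proposition 11).* Part 1 is Lemma 13. Put $x^y=\frac1{3\chi}1_{X_y}$. By Lemma 14, for each set $S$ of $t$ rows this point is an average of $3\chi$ indicator vectors of $S$-feasible sets, some possibly empty. This proves part 2.

Each of the $Rr$ constraints has $\chi/R$ items in $X_y$. They all lie in $I_u$ if $G(u,y)$ satisfies the constraint, and otherwise none do. Hence $x^y(I_u)=\frac r3\,\mathrm{val}(G(u,y))$. ∎

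## 5 Formulation Size Upper Bound

For a given objective, it is enough to enforce integrality on the items of large profit. There may be exponentially many such item sets. We show that each is contained in a member of a small family that is fixed in advance.

Fix a set $S$ of $t$ rows, and put $k=\lceil t/\epsilon\rceil$.

**Lemma 15.** *There is a family $\mathcal B$ of at most $(n+1)^{t+k-1}$ item sets such that:*

*(a) every $S$-feasible subset of a member of $\mathcal B$ has fewer than $k+t$ elements;*

*(b) for every $w\ge0$, the set $L=\{i:w_i>\mathrm{OPT}/k\}$ is contained in a member of $\mathcal B$.*

*Proof.* Let $A_i\in\mathbb R^S$ be column $i$ restricted to $S$. Let $\mathcal B$ consist of those sets
$$\{i\in[n]:\mu^TA_i\ge1\}\cup J,\qquad\mu\in\mathbb R^S,\quad|J|<k,$$
that satisfy (a). A collection of $n$ halfspaces in $\mathbb R^t$ has at most $\sum_{j\le t}\binom nj\le(n+1)^t$ membership patterns. There are at most $(n+1)^{k-1}$ choices of $J$. This bounds $|\mathcal B|$.

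For (b), maximize $x(L)$ over $K(S)$ using only the variables in $L$. By Observation 6, the optimum is less than $k+t$, and the set $J$ of ones of an optimal vertex has $|J|<k$.

Take an optimal dual solution, with multipliers $\mu\ge0$ for the rows and $z_i\ge0$ for the bounds $x_i\le1$. Then $\mu^TA_i+z_i\ge1$ for $i\in L$. Complementary slackness gives $z_i=0$ outside $J$. So the set $B=\{i\in[n]:\mu^TA_i\ge1\}\cup J$ contains $L$. For $x\in K(S)$,
$$x(B)\le\sum_{i\in[n]}(\mu^TA_i)x_i+\sum_{i\in J}z_i\le\mu^Tb_S+\sum_{i\in J}z_i<k+t.$$
Hence $B\in\mathcal B$. ∎

*Proof (Theorem 2).* For $B\in\mathcal B$, let $K[B]$ be the convex hull of the points of $K(S)$ that are integral on $B$. It contains $K_I(S)$. By Lemma 15(a), it is the convex hull of at most $(n+1)^{k+t-1}$ faces of $K(S)$. Balas' disjunctive formulation [1] describes it with at most $(2n+t+1)(n+1)^{k+t-1}\le2N^{k+t}$ inequalities.

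Let $Q_S=\bigcap_{B\in\mathcal B}K[B]$. Given $w\ge0$, choose $B\in\mathcal B$ containing $L$. Each vertex of $K[B]$ is a vertex of $K(S)$ whose fractional coordinates lie outside $L$. Its profit is therefore at most $(1+t/k)\,\mathrm{OPT}$. It follows that
$$K_I(S)\subseteq Q_S\subseteq(1+\epsilon)K_I(S).$$
So $\bigcap_{|S|=t}Q_S$ is a $(1+\epsilon)$-approximation of $P^t$. Its size is at most $m^t\cdot N^{t+k-1}\cdot2N^{k+t}\le N^{3t+2k}$. ∎

## 6 Conclusion

For general packing programs, relaxing the approximation factor from $2$ to $t/\log t$ changes the exponent of the formulation size by at most a constant factor. Large savings become possible when the formulation may cut off fractional points of $P^t$.

Two questions remain. First, our lower bounds are for linear formulations. The proof of Theorem 1 would extend to semidefinite ones given suitable analogues of Lemma 8 and Theorem 9. Second, Theorem 4 covers only a small constant factor on trees. It does not exclude a small structured family of $t$-row cuts that stays within a larger constant factor of $P^t$ on every ANF-Tree instance.
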